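\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{Linear Two-Sample Inequalities Are Undecidable\\ for Every Nonzero $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rational linear inequalities between $f$-divergences of mixtures of the products $P_i\otimes P_j$ of $k$ unknown distributions. For every convex $f$ that is not affine, their validity is undecidable when $k=299$. For the total variation, $k=2$ suffices. With one sample in place of two, the problem is decidable whenever $f$ is semialgebraic over the rationals.
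\end{abstract}

\section{Introduction}

Much of the theory of $f$-divergences \cite{AS,Cs} consists of inequalities that hold for all distributions. Many of them compare divergences between mixtures, known as skew divergences. Examples are found in the work of Tops\o e \cite{To} and Nielsen \cite{Ni}, and in the study of strongly convex divergences by Melbourne \cite{Me}, whose linear combinations of skew divergences are our starting point. There are general methods for inequalities of this kind. Sason and Verd\'u \cite{SV} obtain sharp constants from pointwise comparisons. Harremo\"es and Vajda \cite{HV}, and Guntuboyina, Saha and Schiebinger \cite{GSS}, reduce optimal inequalities to alphabets of explicitly bounded size.

In applications one takes independent samples as well as mixtures, and the case of two samples is often the decisive one. This is so for tensorization \cite{CCY} and for homogenization \cite{Ko}. We ask whether any general method survives the passage to two samples. The answer is negative for every divergence. If $f$ is convex and not affine, no algorithm decides the validity of rational linear inequalities between $f$-divergences of mixtures of the products $P_i\otimes P_j$, $1\le i,j\le 299$. There is also no computable bound on the alphabet that a counterexample requires. We assume neither smoothness nor computability of $f$. In fact, no algorithm can distinguish the inequalities of this form that hold for \emph{every} convex $f$ from those that fail for \emph{every} strictly convex $f$.

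The closest earlier results concern the Shannon entropies of the marginals of an arbitrary joint distribution. Conditional problems were shown to be undecidable by Li \cite{Li} and by K\"uhne and Yashfe \cite{KY}, membership in the closed entropic cone by Yashfe \cite{Ya}, and unconditional linear inequalities in the recent preprints \cite{U1,U2}. Here there are only two conditionally independent observations, and a general $f$-divergence has no chain rule. Our proofs do not use those results. Kiefer \cite{Ki} proved that comparing the total variation between two given hidden Markov models with a threshold is undecidable, but in that problem the number of observations is unbounded. The strategy of enforcing a structure by penalty terms that outweigh a reward is familiar from the work of Hatami and Norine \cite{HN} on graph densities; see also \cite{DS} for symmetric functions.

The paper is arranged as follows. Section \ref{sec:skew} defines the problem, treats one sample, and states the main theorems and their consequences. In Section \ref{sec:quad} we encode Post's correspondence problem in a quadratic form on nonnegative vectors, and show that the encoding tolerates imprecision.

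Section \ref{sec:deficit} contains the main construction. Mixing the same measure into both arguments of a divergence produces a deficit in joint convexity. We write this deficit as an average of threshold functions, in which only the averaging measure depends on $f$, and build an inequality that is valid for each threshold separately. These deficits vanish for the total variation. It is treated in Section \ref{sec:tv} by a different argument, which needs only two distributions.

\subsection*{Notation}
Throughout, $f:(0,\infty)\to\R$ is convex with $f(1)=0$, and $f^*(t)=tf(1/t)$. Distributions live on a common finite alphabet of arbitrary size. For $P$ and $Q$ with the same support,
\[
D_f(P||Q)=\sum_{\omega:\,Q(\omega)>0}Q(\omega)f\left(\frac{P(\omega)}{Q(\omega)}\right),\qquad |P-Q|_{TV}=\frac12\sum_\omega|P(\omega)-Q(\omega)|.
\]
The divergence $D_f$ vanishes identically exactly when $f$ is affine. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $\|\cdot\|$ is the operator norm on matrices. We use Tarski's theorem \cite{Ta} that the first order theory of the real field is decidable.

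\section{Skew divergences of several samples}\label{sec:skew}

\begin{defn}
An $n$-sample form in $P_1,\dots,P_k$ is a formal rational linear combination of the products $P_{i_1}\otimes\cdots\otimes P_{i_n}$. Its mass is the sum of its coefficients. A mixture is a form of mass one with nonnegative coefficients. An $n$-sample expression is a finite sum
\[
\mathcal E_f=\sum_i c_i\,D_f(F_i||F_i'),\qquad c_i\in\mathbb Q,
\]
where $F_i$ and $F_i'$ are mixtures in which the same products have positive coefficient. The expression is valid for $f$ if $\mathcal E_f\ge0$ for all $P_1,\dots,P_k$. Otherwise it fails for $f$.
\end{defn}

An expression is a finite list of rational numbers and does not depend on $f$. Its likelihood ratios stay in a compact subset of $(0,\infty)$, so every term is finite. The generalized skew divergences of \cite{Me}, with rational parameters and $0<\bar\alpha<1$, $0<\alpha_i<1$, are expressions with $n=1$ and $k=2$. For one sample we have the following standard reduction, in the spirit of \cite{HV,GSS}.

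\begin{prop}\label{prop:one}
If a one-sample expression in $k$ distributions fails for $f$, then it fails on an alphabet of at most $k$ letters. In particular its validity is decidable when $f$ is semialgebraic over $\mathbb Q$.
\end{prop}

\begin{proof}
Take a counterexample and discard the letters that no $P_j$ charges. Multiply the vector $(P_j(\omega))_j$ by $\lambda_\omega\ge0$, subject to the $k$ equations $\sum_\omega\lambda_\omega P_j(\omega)=1$. The expression is linear in $\lambda$. Its minimum over this polytope is attained at a vertex, which has at most $k$ nonzero coordinates. Tarski's theorem gives the second claim.
\end{proof}

This covers the total variation and the $\chi^2$, Hellinger and Vincze--Le Cam divergences.

An \emph{instance} $\Pi$ of Post's correspondence problem will mean seven pairs $(\mathsf g_l,\mathsf h_l)$ of binary words. A solution is a nonempty sequence $l_1,\dots,l_n$ with $\mathsf g_{l_1}\cdots\mathsf g_{l_n}=\mathsf h_{l_1}\cdots\mathsf h_{l_n}$. Matiyasevich and S\'enizergues \cite{MS} proved that solvability is undecidable for seven pairs. (The restriction to binary words is achieved by a block code.)

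\begin{thm}\label{thm:main}
From an instance $\Pi$ and rationals $1<t_1<t_2$ one can compute a two-sample expression in $299$ distributions with the following properties.
\begin{enumerate}
\item If $\Pi$ has no solution, it is valid for every $f$.
\item If $\Pi$ has a solution, it fails for every $f$ such that $f+f^*$ is not affine on $(t_1,t_2)$.
\end{enumerate}
\end{thm}

The condition in the second part holds for every strictly convex $f$. It also holds, with $t_2$ close to $1$, for every $f$ that is $\kappa$-convex near $1$ in the sense of \cite{Me} with $\kappa>0$.

\begin{thm}\label{thm:tv}
From an instance $\Pi$ one can compute a two-sample expression in two distributions that is valid for the total variation if and only if $\Pi$ has no solution.
\end{thm}

\begin{cor}\label{cor:all}
Fix any $f$ that is not affine, and consider two-sample expressions in $299$ distributions. Validity for $f$ is undecidable. Moreover, no computable function of the expression bounds the alphabet size of a smallest counterexample.
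\end{cor}

\begin{proof}
If $f$ is affine on $(0,1)$ and on $(1,\infty)$, then $D_f$ is a positive multiple of the total variation and we use Theorem \ref{thm:tv}. Otherwise $f+f^*$ is not affine on some rational interval $(t_1,t_2)$ with $t_1>1$, and we use Theorem \ref{thm:main}. This proves undecidability.

Suppose there were a computable bound. In the first case Tarski's theorem would decide validity. In the second case, on a compact interval $f$ is a multiple of $t-1$ plus a positive integral of the functions $f_v(t)=(t-v)_+-(1-v)_+$. Thus a counterexample for $f$ is a counterexample for some $f_v$. By Theorem \ref{thm:main}, $\Pi$ has a solution exactly when the expression fails for some $f_v$ on an alphabet within the bound. This statement is again decidable by Tarski's theorem, a contradiction.
\end{proof}

By Proposition \ref{prop:one}, two is the least number of samples for which the second assertion holds. For $f$ semialgebraic over $\mathbb Q$ it is also the least for which the first holds.

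An expression with $c_i\ge0$ and $\sum_ic_i=1$ describes a binary experiment. One draws $i$ with probability $c_i$, and observes $i$ together with a sample from $F_i$ or $F_i'$, according to the hypothesis.

\begin{cor}
Given two such two-sample experiments in $299$ distributions, it is undecidable whether the second is a garbling of the first for every choice of the distributions.
\end{cor}

\begin{proof}
Separate the positive and negative terms in Theorem \ref{thm:main}. Rescale both by a common factor, and pad each with a term $D_f(F||F)=0$ so that its weights sum to one. By Blackwell's theorem \cite{Bl}, one binary experiment is a garbling of another exactly when its $f$-divergence is no larger for every convex $f$.
\end{proof}

\section{Quadratic forms}\label{sec:quad}

We use the following classical encoding from the theory of probabilistic automata \cite{Pa}. Its short proof is included in the appendix.

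\begin{lem}\label{lem:post}
From $\Pi$ one can compute rational $7\times7$ matrices $G_1,\dots,G_7$ and vectors $\alpha,\zeta\in\mathbb Q^7\setminus\{0\}$, with $\|G_l\|\le1/15$ and $|\alpha|,|\zeta|\le1$, such that $\Pi$ has a solution if and only if $\zeta\cdot G_{l_n}\cdots G_{l_1}\alpha<0$ for some $n\ge0$ and $l_1,\dots,l_n$.
\end{lem}

Let $\mathcal C$ be the closed convex cone generated by the vectors $G_{l_n}\cdots G_{l_1}\alpha$, $n\ge0$. It contains $\alpha$ and is mapped into itself by each $G_l$. If $\Pi$ has no solution, then $\zeta\cdot y\ge0$ for all $y\in\mathcal C$.

\begin{lem}\label{lem:chain}
From $\Pi$ one can compute rational $114\times114$ matrices $Q^0,Q^1$ with the following properties. If $\Pi$ has no solution, then
\begin{equation}\label{eq:chain}
\sum_{t\in\mathcal T}X_t\cdot Q^0X_t+\sum_{t\in\operatorname{dom}\sigma}X_t\cdot Q^1X_{\sigma(t)}\ge0
\end{equation}
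for every finite set $\mathcal T$, every injective partial map $\sigma$ from $\mathcal T$ to itself, and all $X_t\in[0,\infty)^{114}$. If $\Pi$ has a solution, then \eqref{eq:chain} is violated with $\mathcal T=\{1,\dots,n_0\}$ and $\sigma(t)=t+1$, for some $n_0$.
\end{lem}

\begin{proof}
Put $G_0=0$. The coordinates of $X$ are two scalars $s,z$ and vectors $v_l^\pm\in[0,\infty)^7$ for $0\le l\le7$. Write $v_l=v_l^+-v_l^-$, let $n_l$ be the sum of the entries of $v_l^+$ and $v_l^-$, and set
\[
y=\sum_lv_l,\qquad \In(X)=y-s\alpha,\qquad \Out(X)=\sum_lG_lv_l .
\]
Define the matrices by
\begin{align*}
X\cdot Q^0X&=|\In(X)|^2+|\Out(X)|^2+\sum_{l\ne l'}n_ln_{l'}+\tfrac12(z^2+z\,\zeta\cdot y),\\
X\cdot Q^1X'&=-2\Out(X)\cdot\In(X').
\end{align*}

Suppose $\Pi$ has no solution. For a given $X$, let $l^*$ maximize $n_l$, and put $\rho=\sum_{l\ne l^*}n_l$ and $\delta=\dist(y,\mathcal C)$. Then
\[
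\sum_{l\ne l'}n_ln_{l'}\ge\rho^2,\qquad|\Out(X)-G_{l^*}y|\le\rho,\qquad z^2+z\,\zeta\cdot y\ge z^2-z\delta\ge-\frac{\delta^2}4 .
\]
Write $t^-=\sigma^{-1}(t)$, and take all quantities at $t^-$ to be zero if $t$ has no preimage. With $e_t=|\In(X_t)-\Out(X_{t^-})|$, the left side of \eqref{eq:chain} is at least $\sum_t(e_t^2+\rho_t^2-\delta_t^2/8)$. Since $\mathcal C$ is stable under each $G_l$ and under adding $s\alpha$,
\[
\delta_t\le e_t+\rho_{t^-}+\tfrac12\delta_{t^-}.
\]
Taking Euclidean norms over $t$ gives $|\delta|\le2(|e|+|\rho|)$. Hence $|\delta|^2\le8(|e|^2+|\rho|^2)$, which proves \eqref{eq:chain}.

Suppose $\Pi$ has a solution, and take $l_1,\dots,l_n$ from Lemma \ref{lem:post}. Put $n_0=n+1$, $l_{n_0}=0$, $y_1=\alpha$ and $y_{t+1}=G_{l_t}y_t$. In $X_t$ let $v_{l_t}^\pm$ be the positive and negative parts of $y_t$. Take $s=1$ at $t=1$, take $z=-\zeta\cdot y_{n_0}/2$ at $t=n_0$, and let all other coordinates vanish. The left side of \eqref{eq:chain} equals $-(\zeta\cdot y_{n_0})^2/8<0$.
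\end{proof}

Let $\Lambda>0$ be the largest absolute value of an entry of $Q^0$ or $Q^1$. In the next lemma the elements of $\mathcal T$ are replaced by approximate positions on a line, and $\sigma$ by an approximate translation. Primes indicate quantities attached to $x'$.

\begin{lem}\label{lem:cluster}
Suppose $\Pi$ has no solution. Let each element $x$ of a finite set have a weight $m>0$, a type $i\in\{1,\dots,114\}$ and a position $u\in\R$. Let $d\in\R$ and $h>0$. For $s=0,1$ let $J_s\le I_s$ be $\{0,1\}$-valued functions of $(x,x')$ such that
\[
J_s\le\ind\{|u'-u-sd|\le h\},\qquad I_s\ge\ind\{|u'-u-sd|\le9h\}.
\]
Then
\[
\sum_{x,x'}mm'\sum_{s=0}^1\left[Q^s_{ii'}J_s+13\Lambda(I_s-J_s)\right]\ge0 .
\]
\end{lem}

\begin{proof}
We may take $h=1$. Let $\mu_n$ be the total weight in the window $[n,n+1)$, $n\in\mathbb Z$. Call the window light if it has a partner $n^*$ with $4\le|n-n^*|\le6$ and $\mu_{n^*}\ge\mu_n$, and heavy otherwise. The indices of two heavy windows differ by at most $3$ or at least $7$. Thus the elements of heavy windows fall into clusters of diameter less than $4$, at mutual distance greater than $6$.

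Let $\mathcal T$ be the set of clusters. Put $\sigma(t)=t'$ if $|u'-u-d|\le1$ for some $x\in t$ and $x'\in t'$. By the separation of the clusters, $\sigma$ is a well defined injective partial map. Let $E_0(x,x')$ indicate that $x$ and $x'$ lie in one cluster, and let $E_1(x,x')$ indicate that $x\in t$ and $x'\in\sigma(t)$ for some $t$. Apply \eqref{eq:chain} with $X_t$ the vector of total weights of the types in $t$. This gives $\sum mm'\sum_sQ^s_{ii'}E_s\ge0$.

It remains to show that the pairs with $E_s\ne J_s$ have weight at most $13w_s$, where $w_s=\sum mm'(I_s-J_s)$. If $E_s=1$ then $|u'-u-sd|\le9$. So the pairs with $E_s=1$ and $J_s=0$ have weight at most $w_s$.

If $E_s=0$ and $J_s=1$, then $x$ or $x'$ lies in a light window. Say $x$ lies in the light window $n$. Every $x^*$ in the window $n^*$ satisfies $2<|u'-u^*-sd|<8$, so $I_s-J_s=1$ at $(x^*,x')$. Now $\mu_{n^*}\ge\mu_n$, and each window is the partner of at most six others. These pairs therefore have weight at most $6w_s$. The same bound holds when $x'$ lies in a light window.
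\end{proof}

\section{Convexity deficits}\label{sec:deficit}

For $|\delta|<1$ define the even convex function
\[
\varphi(\delta)=(1-\delta)f\left(\frac{1+\delta}{1-\delta}\right)+(1+\delta)f\left(\frac{1-\delta}{1+\delta}\right)=(1-\delta)\,(f+f^*)\left(\frac{1+\delta}{1-\delta}\right).
\]
Let $\nu(d\tau)=\tau\,\varphi''(d\tau)$ on $(0,1)$, where $\varphi''$ is the second derivative in the sense of measures. The measure $\nu$ is finite on $(0,\delta)$ for each $\delta<1$. The next lemma is a variant of the usual integral representation of $f$-divergences \cite{LV}.

\begin{lem}\label{lem:deficit}
Let $c>1$, and let $\Delta$, $L\ne0$ and $w$ be two-sample forms. Suppose that $\Delta$ has mass zero, and that $L\ge c|\Delta|$ and $w\ge0$ coefficientwise. There is a two-sample expression, computable from these forms, whose value for every $f$ is
\begin{equation}\label{eq:deficit}
\int_{(0,1/c)}\int_0^1\sum_{\omega,\omega'}w\,\ind\{|\Delta|>\tau(L+rw)\}\,dr\,\nu(d\tau).
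\end{equation}
Here the forms are evaluated at $(\omega,\omega')$.
\end{lem}

\begin{proof}
Let $\lambda$ be the mass of $L$. The mixtures $F_\pm=(L\pm\Delta)/\lambda$ involve the same products, and
\[
\lambda D_f(F_+||F_-)+\lambda D_f(F_-||F_+)=\sum L\varphi(\Delta/L).
\]
Subtract the same expression with $L+w$ in place of $L$. By Taylor's formula for convex functions,
\[
L\varphi(\Delta/L)=\varphi_+'(0)|\Delta|+\int_{(0,1/c)}(|\Delta|-\tau L)_+\,\varphi''(d\tau).
\]
The first term cancels in the difference, while
\[
(|\Delta|-\tau L)_+-(|\Delta|-\tau L-\tau w)_+=\tau w\int_0^1\ind\{|\Delta|>\tau(L+rw)\}\,dr.\qedhere
\]
\end{proof}

In \eqref{eq:deficit} the weight $w$ can be supplied by one group of distributions, and the event by another. We will use likelihood ratios within the second group to give each letter a position $u$, and two ladders of equally spaced points centered at $u$ and $u+d$. Comparing these points with the position of another letter produces the functions $J_s$ and $I_s$ of Lemma \ref{lem:cluster}. The remaining terms penalize distributions that do not have this structure.

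\subsection{The construction}

Put
\[
a=\frac{t_2+1}{t_2-1},\qquad b=\frac{t_1+1}{t_1-1},\qquad c=\frac{1+a}2,\qquad\varepsilon=\frac{\min\{1,\,b-a,\,a-c\}}{13b},
\]
so that $1<c<a<b$. The hypothesis on $f+f^*$ in Theorem \ref{thm:main} says that $\nu((1/b,1/a))>0$. Choose a positive integer $\eta\ge\log\frac{3a+c}{a-c}$, and let $\Gamma=3^{10\eta}$.

Let $\mathcal J$ consist of the symbols $0$ and $*$ and the integer pairs $(s,n)$ with $s\in\{0,1\}$ and $|n|\le45$. It has $184$ elements. Our $299$ distributions are $Z$, $(P_j)_{j\in\mathcal J}$ and $W_1,\dots,W_{114}$. An \emph{atom} is a pair $x=(\omega,i)$ with $W_i(\omega)>0$. It has type $i$, and we attach to it the numbers
\begin{gather*}
m=W_i(\omega),\qquad z=Z(\omega),\qquad e=m+z,\\
\tilde p_j=P_j(\omega)-z,\qquad p_j=|\tilde p_j|,\qquad\hat p_j=P_j(\omega)+z,\qquad S=m+\sum_j\hat p_j .
\end{gather*}
Introduce the linear forms $\ell_{s,n}=p_0+p_{s,n}$ and $\ell_*=\Gamma p_0+p_*$. When $p_0>0$, put
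\[
y_{s,n}=\log\frac{\ell_{s,n}}{p_0},\qquad u=y_{0,0},\qquad d=y_{1,0}-y_{0,0},\qquad\theta=\log\frac{\ell_*}{p_0}\ge10\eta .
\]
For a pair of atoms let $A_0=p_0p_0'$ and $T=\Gamma^2(\sum_jp_j)(\sum_jp_j')$.

A \emph{test} is one of the following pairs $(N,M)$ of bilinear forms in $(p,p')$.
\begin{enumerate}
\item \emph{Comparators} have $(N,M)=(A+B,\;aA+bB)$. Their names and the corresponding $(A,B)$ are
\begin{gather*}
C_{s,n}:\ (\ell_{s,n}p_0',\;p_0\ell_{0,0}')\qquad(s=0,1,\quad n=\pm1,\pm45),\\
C_+:\ (\ell_*p_0',A_0),\qquad C_-:\ (A_0,\ell_*p_0'),\\
C_{\max}:\ (3T,A_0),\qquad C_{\min}:\ (A_0,3T).
\end{gather*}
Thus $\log(A/B)$ is $y_{s,n}-u'$ for $C_{s,n}$, and $\pm\theta$ for $C_\pm$.
\item \emph{Equality tests} have $(N,M)=(A-B,\;cA+cB)$, where $(A,B)$ is one of
\[
(\ell_{s,n+1}p_0',\;\ell_{s,n}\ell_*'),\qquad(\ell_*p_0',\;p_0\ell_*'),\qquad(\ell_{1,0}\ell_{0,0}',\;\ell_{0,0}\ell_{1,0}'),
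\]
with $s=0,1$ and $-45\le n<45$. Here $\log(A/B)$ is respectively $y_{s,n+1}-y_{s,n}-\theta'$, $\theta-\theta'$ and $d-d'$.
\item The \emph{size tests} are $K_{\max}=(T/\varepsilon,\;cT/\varepsilon)$ and $K_{\min}=(\varepsilon A_0,\;c\varepsilon A_0)$.
\end{enumerate}
In each case $M\ge c|N|$ coefficientwise. Apart from $3T$, every $A$ and $B$ above lies in $[A_0,T]$. Let $\gamma$ be one plus six times the largest coefficient sum of any of the forms $M$. In particular $\gamma\ge2|\mathcal J|$. Put
\[
U=eS'+Se'>0,\qquad V=\gamma U .
\]

For fixed types $i,i'$, we realize a test by the two-sample forms
\[
\Delta=N(\tilde p,\tilde p'),\qquad L=M(\hat p,\hat p')+2V .
\]
We also use the \emph{sign checks}
\[
(\Delta,L)=(z\tilde p_l',\;c\hat p_j\hat p_l')\quad\text{and}\quad(\Delta,L)=(\tilde p_jz',\;c\hat p_j\hat p_l'),\qquad j,l\in\mathcal J .
\]
All of these satisfy the hypotheses of Lemma \ref{lem:deficit} with $w=W_i\otimes W_{i'}$.

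Given $g>c$ and $r\in[0,1]$, the \emph{value} of a test or sign check at $(x,x')$ is
\[
\ind\{g|\Delta|>L+rmm'\}.
\]
We denote the value of a test by its name, and define
\begin{align*}
J_s&=C_{s,1}-C_{s,-1},\qquad I_s=C_{s,45}-C_{s,-45},\\
Y&=(C_{\max}-C_+)+(C_--C_{\min}),\\
H&=\sum_{s=0}^1\left[Q^s_{ii'}J_s+13\Lambda(I_s-J_s)\right]+13\Lambda Y,\\
\mathcal A&=2\sum(\text{sign checks})+\sum(\text{equality tests})+K_{\max}-K_{\min}.
\end{align*}
Observe that $|H|\le80\Lambda$, and that $H=0$ whenever all comparators have the same value. Applying Lemma \ref{lem:deficit} term by term and summing over $i,i'$, we compute a two-sample expression satisfying
\begin{equation}\label{eq:E}
\mathcal E_f=\int_{(0,1/c)}\int_0^1\mathcal S(1/\tau,r)\,dr\,\nu(d\tau),\qquad\mathcal S(g,r)=\sum_{x,x'}mm'(H+480\Lambda\mathcal A).
\end{equation}
This is the expression of Theorem \ref{thm:main}.

\subsection{A single pair of atoms}

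Fix the distributions, $g>c$ and $r\in[0,1]$. Call an atom \emph{regular} if $\gamma e\le p_0$, and call a pair \emph{quiet} if $\mathcal A=0$. When $a<g<b$, write $\xi=\log\frac{b-g}{g-a}$.

\begin{lem}\label{lem:pair}
The number $\mathcal A$ is always a nonnegative integer. On a quiet pair, $H=0$ unless $a<g<b$ and both atoms are regular. If $a<g<b$ and a quiet pair consists of regular atoms, then every comparator $C$ satisfies
\begin{equation}\label{eq:compare}
\ind\{\log(A/B)>\xi+1\}\le C\le\ind\{\log(A/B)>\xi\},
\end{equation}
and every equality test has $|\log(A/B)|\le\eta$.
\end{lem}

\begin{proof}
If a sign check has value $1$, then $\mathcal A\ge1$. So assume that all sign checks have value $0$. If $\tilde p_j<0$, then $p_j\le z$ and $\hat p_j\le2z$, and the first sign check gives
\[
gp_jp_l'\le gzp_l'\le c\hat p_j\hat p_l'+mm'\le2cU .
\]
The same bound holds if $\tilde p_l'<0$. Using also $0\le\hat p_j-p_j\le2z$, we have for all $j,l$
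\[
g\,|\tilde p_j\tilde p_l'-p_jp_l'|\le4cU,\qquad0\le\hat p_j\hat p_l'-p_jp_l'\le2U,\qquad rmm'\le U .
\]
By the choice of $\gamma$, the value of each test is therefore
\[
\ind\{g|N(p,p')|>M(p,p')+E\}
\]
for some $E\in[V,3V]$ depending on the test.

If $K_{\min}=1$, then $V<\varepsilon(g-c)A_0$. This implies $3V<(g-c)T/\varepsilon$, so $K_{\max}=1$. Hence $\mathcal A\ge0$. On a quiet pair, all equality tests have value $0$ and $K_{\max}=K_{\min}$. Assume from now on that the pair is quiet.

Suppose first that $K_{\max}=K_{\min}=0$, so that $(g-c)T\le3\varepsilon V$. Every comparator has
\[
gN-M\le(g-c)(A+B)\le4(g-c)T<V.
\]
Thus all comparators vanish and $H=0$. This case cannot occur if $g>a$ and both atoms are regular. Indeed, a regular atom has $S\le\gamma e+\sum_jp_j\le2\sum_jp_j$. Then $V\le p_0S'+Sp_0'\le4T$, and $3\varepsilon V<(a-c)T$.

Suppose now that $K_{\max}=K_{\min}=1$. Then $0<E<3\varepsilon(g-c)A_0$ for every test, and a comparator has value $1$ exactly when
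\begin{equation}\label{eq:raw}
(g-a)A-(b-g)B>E .
\end{equation}
For $g\le a$ this never holds. For $g\ge b$ it always holds, because $\frac{g-a}{g-c}\ge\frac{b-a}{b-c}>3\varepsilon$. In both cases $H=0$.

Finally let $a<g<b$. Then $\gamma eS'\le V<A_0\le p_0S'$, so $x$ is regular, and likewise $x'$. Also
\[
E<\tfrac13\min\{b-a,\,a-c\}A_0 .
\]
If $\log(A/B)\le\xi$, the left side of \eqref{eq:raw} is nonpositive. If $\log(A/B)>\xi+1$, then $(g-a)A\ge2(b-g)B$, and the left side is at least
\[
\tfrac13\left[(g-a)A+(b-g)B\right]\ge\tfrac13(b-a)A_0>E.
\]
This proves \eqref{eq:compare}. An equality test with value $0$ satisfies
\[
a|A-B|\le c(A+B)+E\le\tfrac{a+c}2(A+B),
\]
which gives $|\log(A/B)|\le\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of the first part]
Suppose $\Pi$ has no solution. By \eqref{eq:E}, it suffices to show that $\mathcal S(g,r)\ge0$ for all $g>c$ and $r\in[0,1]$.

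A pair that is not quiet contributes a nonnegative amount to $\mathcal S$. By Lemma \ref{lem:pair} we may therefore assume $a<g<b$ and restrict the sum to regular atoms, of which we may assume there is at least one. Let $\mu$ be their total weight. Let $\beta$ be the total weight $\sum mm'$ of the pairs of regular atoms that are not quiet. On those pairs, replace each comparator by $\ind\{\log(A/B)>\xi\}$. This changes $\sum mm'H$ by at most $160\Lambda\beta$, and afterwards \eqref{eq:compare} holds for all pairs.

Let $\theta^*\ge10\eta$ and $d^*$ be weighted medians of $\theta$ and $d$ over the regular atoms. Call a regular atom \emph{good} if
\[
|\theta-\theta^*|\le\eta,\qquad|d-d^*|\le\eta,\qquad|y_{s,n+1}-y_{s,n}-\theta^*|\le\eta\quad\text{for all }s,n .
\]
If $x$ is not good, then some equality test has $|\log(A/B)|>\eta$ for a set of $x'$ of weight at least $\mu/2$. By Lemma \ref{lem:pair} these pairs are not quiet. Hence the pairs containing an atom that is not good have weight at most $4\beta$, and deleting them changes $\sum mm'H$ by at most $320\Lambda\beta$. The term $480\Lambda\mathcal A$ pays for both changes, so
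\begin{equation}\label{eq:good}
\mathcal S(g,r)\ge\sum_{x,x'\text{ good}}mm'H ,
\end{equation}
where $H$ is formed from the modified comparators.

By \eqref{eq:compare}, one comparator is at least as large as another whenever its $\log(A/B)$ exceeds that of the other by $1$ or more. Thus all comparators lie between $C_{\min}$ and $C_{\max}$, and both brackets in $Y$ are nonnegative. For good $x$ the steps $y_{s,n+1}-y_{s,n}$ are at least $0.9\theta^*>1$, so $0\le J_s\le I_s\le1$.

Suppose $|\xi|>2\theta^*$, and consider a good pair. If $Y\ge1$, then $H\ge-2\Lambda+13\Lambda>0$. If $Y=0$, then $C_{\max}=C_+$ and $C_{\min}=C_-$. Since $\theta\le1.1\theta^*$, we have $C_+=0$ when $\xi>2\theta^*$, and $C_-=1$ when $\xi<-2\theta^*$. In either case all comparators agree and $H=0$. So every term in \eqref{eq:good} is nonnegative.

Suppose $|\xi|\le2\theta^*$. For good $x$, the point $y_{s,0}$ is within $0.1\theta^*$ of $u+sd^*$. If $J_s=1$, then
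\[
y_{s,-1}-\xi-1\le u'<y_{s,1}-\xi,
\]
and so $|u'-u-sd^*|\le4\theta^*$. If $|u'-u-sd^*|\le36\theta^*$, then $y_{s,45}-u'$ and $u'-y_{s,-45}$ are both at least
\[
(45\cdot0.9-0.1-36)\theta^*=4.4\theta^*>|\xi|+1,
\]
and so $I_s=1$. Lemma \ref{lem:cluster} applies with translation $d^*$ and $h=4\theta^*$. Since $Y\ge0$, the sum in \eqref{eq:good} is nonnegative.
\end{proof}

\begin{proof}[Proof of the second part]
Let $X_1,\dots,X_{n_0}$ violate \eqref{eq:chain} as in Lemma \ref{lem:chain}. The alphabet consists of $\omega_1,\dots,\omega_{n_0}$ and one private letter for each of the $299$ distributions. For $\lambda>0$ put
\begin{gather*}
Z(\omega_t)=0,\qquad W_i(\omega_t)=\rho X_{t,i},\\
P_0(\omega_t)=q,\qquad P_*(\omega_t)=q\exp(\lambda),\qquad P_{s,n}(\omega_t)=q\exp\big(\lambda(100(t+s)+n)\big).
\end{gather*}
Here $q=q(\lambda)>0$ and $\rho>0$ are small enough that all totals are below one. Each distribution places its remaining mass on its private letter.

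Every atom has $z=0$, so the sign checks vanish. An atom at a private letter has $\tilde p=0$, so any pair containing it has $\Delta=0$ in every test and contributes nothing.

Write $\psi(\delta)=\nu((0,\delta))$. This function is left continuous, and $\psi(0+)=0$. Divide $\mathcal E_f$ by $\rho^2$ and let $\rho\downarrow0$ with $\lambda$ fixed. At the pair $(\omega_t,i),(\omega_{t'},i')$, the ratio $|\Delta|/(L+rmm')$ of a test increases to $|N|/M$. So in the limit the test contributes $X_{t,i}X_{t',i'}\,\psi(|N|/M)$. The two size tests cancel, since both have $N/M=1/c$.

Now let $\lambda\to\infty$. We have $y_{s,n}=\lambda(100(t+s)+n)+o(1)$ and $\theta=\lambda+o(1)$. In each equality test $A/B\to1$, so its contribution tends to zero. In each comparator $A/B$ tends to $0$ or $\infty$. Accordingly $N/M$ tends to $1/b$ from above or to $1/a$ from below, and
\[
\psi(N/M)\to\nu((0,1/b])+\nu((1/b,1/a))\,\ind\{A/B\to\infty\}.
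\]
The first term cancels in $H$. With the comparators replaced by these indicators, $Y=0$ and $I_s=J_s=\ind\{t'=t+s\}$. Therefore
\[
\lim_{\lambda\to\infty}\lim_{\rho\downarrow0}\frac{\mathcal E_f}{\rho^2}=\nu((1/b,1/a))\left[\sum_{t\le n_0}X_t\cdot Q^0X_t+\sum_{t<n_0}X_t\cdot Q^1X_{t+1}\right]<0 .\qedhere
\]
\end{proof}

\section{Total variation and Bayes risk}\label{sec:tv}

The Bayes risk for two equally likely hypotheses $F$ and $F'$ is $(1-|F-F'|_{TV})/2$. Theorem \ref{thm:tv} thus shows that affine inequalities between Bayes risks are undecidable, even when every hypothesis is a mixture of $P\otimes P$, $P\otimes Q$, $Q\otimes P$ and $Q\otimes Q$. We first encode $\Pi$ by several measures on an interval, and then pack these measures into one pair $P,Q$.

All measures in this section are finitely supported. Let $T_l(u)=(u+2l)/15$ for $0\le l\le7$. These maps send $[0,1]$ onto eight subintervals, separated by gaps of length $1/15$.

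\begin{lem}\label{lem:blocks}
From $\Pi$ one can compute kernels $K_{jj'}$ on $[0,1]^2$, $1\le j,j'\le114$, such that
\[
\mathcal Q=\sum_{j,j'}\iint K_{jj'}(u,v)\,d\mu_j(u)\,d\mu_{j'}(v)
\]
is nonnegative for all nonnegative measures $\mu_j$ if and only if $\Pi$ has no solution. Each $K_{jj'}$ is a rational combination of a constant and functions $|Tu-T'v|$, with $T,T'\in\{\mathrm{id},T_0,\dots,T_7\}$. In $K_{jj}$, the terms in which $T$ and $T'$ have equal slope add up to $-d_j|u-v|$, with $d_j>0$.
\end{lem}

\begin{proof}
For a signed or vector measure $\tau$ on $[0,1]$ we use a form of the energy norm \cite{SR},
\[
\|\tau\|^2=\iint(1-|u-v|)\,d\tau(u)\cdot d\tau(v)=\int_0^1\left(|\tau([0,t])|^2+|\tau((t,1])|^2\right)dt .
\]
We have $|\tau([0,1])|\le2\|\tau\|$. For Lipschitz $V$, the identity
\[
\int V\cdot d\tau=V(0)\cdot\tau([0,1])+\int_0^1V'(t)\cdot\tau((t,1])\,dt
\]
gives $|\int V\cdot d\tau|\le(2|V(0)|+\operatorname{Lip}V)\|\tau\|$.

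The unknowns are nonnegative measures $\iota$ and $\pi$, and $\R^7$-valued measures $\sigma_0,\dots,\sigma_7$. Each coordinate of each $\sigma_l$ is written as a difference of two nonnegative measures, which gives $114$ unknowns in all. Put
\begin{gather*}
\tau=\zeta\iota+\sum_{l=1}^7G_l^{\top}\sigma_l-\sum_{l=0}^7(T_l)_*\sigma_l,\qquad\tau'=\alpha\cdot\sigma_0+\pi,\\
\mathcal Q=1028\left(\|\tau\|^2+\|\tau'\|^2\right)-\pi([0,1])^2 .
\end{gather*}
Each unknown occurs in $\tau$ or $\tau'$, and is pushed forward by no maps other than the identity and a single $T_l$. Expanding the squares therefore gives kernels of the stated form.

Suppose $\Pi$ has no solution. Consider the functions $V:[0,1]\to\mathcal C$ with $|V|\le1$ and $\operatorname{Lip}V\le30$. Send such a $V$ to the function that equals $\alpha$ on $T_0([0,1])$, equals $G_lV(u)$ at $T_l(u)$ for $l\ge1$, and interpolates linearly on the gaps. Since $\|G_l\|\le1/15$ and $\mathcal C$ is convex, this operation preserves the class. It is a contraction in the uniform norm, so it has a fixed point $V$. For this $V$ the terms containing the $\sigma_l$ cancel, and
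\[
\int V\cdot d\tau+\tau'([0,1])=\int\zeta\cdot V\,d\iota+\pi([0,1])\ge\pi([0,1]).
\]
Hence $\pi([0,1])\le32\|\tau\|+2\|\tau'\|$, and $\mathcal Q\ge0$ by the Cauchy--Schwarz inequality.

Suppose $\Pi$ has a solution, and choose indices with $\zeta\cdot G_{l_1}\cdots G_{l_n}\alpha<0$. Put $u_n=0$, $u_{i-1}=T_{l_i}(u_i)$, $\zeta_0=\zeta$ and $\zeta_i=G_{l_i}^{\top}\zeta_{i-1}$. Take
\[
\iota=\delta_{u_0},\qquad\sigma_0=\zeta_n\delta_0,\qquad\sigma_l=\sum_{i:\,l_i=l}\zeta_{i-1}\delta_{u_i}\ \ (l\ge1),\qquad\pi=-(\alpha\cdot\zeta_n)\delta_0 .
\]
Then $\tau$ telescopes to zero, $\tau'=0$, and $\pi$ has positive mass. Thus $\mathcal Q<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Put $R=(P+Q)/2$ and $H=(P-Q)/2$. Let $\mu$ be the measure that places mass $|H(\omega)|$ at $R(\omega)/H(\omega)$, for each $\omega$ with $H(\omega)\ne0$. For rational $a,b,c$, the form $\Delta=aR\otimes H+bH\otimes R+cH\otimes H$ has mass zero. For small rational $t>0$, the form $R\otimes R+t\Delta$ is a mixture with positive coefficients, and
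\[
\frac2t\,\big|(R\otimes R+t\Delta)-R\otimes R\big|_{TV}=\iint|a\xi+b\xi'+c|\,d\mu(\xi)\,d\mu(\xi').
\]
Let $\mathcal R$ be the rational span of the kernels $|a\xi+b\xi'+c|$. Each of its members gives a two-sample expression. It contains $\psi(a\xi+b\xi')$ for every continuous, compactly supported, piecewise linear $\psi$ with rational data, because such a $\psi$ is a combination of functions $|\cdot-t_i|$.

We place the measure $\mu_j$ of Lemma \ref{lem:blocks} on an interval $\Omega_j$ by the map $u\mapsto c_j+hd_ju$. Here $c_j=B^j$, and the integer $B\ge2$ and the rational $h>0$ are chosen below. Add $c_0=-1$ and $\Omega_0=\{-1\}$, and let $\Omega=\bigcup_j\Omega_j$. We claim that some $K\in\mathcal R$ agrees with the transported kernel $K_{jj'}$ on each block $\Omega_j\times\Omega_{j'}$, and vanishes on the blocks that involve $\Omega_0$.

The diagonal terms $-d_j|u-v|$ all become $-|\xi-\xi'|/h$. For small $h$ they are realized together by one function of $\xi-\xi'$ supported near zero, which vanishes on the off-diagonal blocks.

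Every other term of $K_{jj'}$ is a piecewise linear function of $\lambda\xi-\lambda'\xi'$. Here $\lambda,\lambda'>0$ are rationals that do not depend on $B$ or $h$, and either $\lambda\ne\lambda'$ or $j\ne j'$. (For a constant term take $\lambda=1$ and $\lambda'=2$.) As polynomials in $B$, the $c_j$ are linearly independent. Hence
\[
\lambda c_j-\lambda'c_{j'}\ne\lambda c_i-\lambda'c_{i'}\qquad\text{for all }(i,i')\ne(j,j')
\]
as polynomials. Choose $B$ for which these finitely many inequations hold numerically. Then choose $h$ so small that, for each term, the image of its block under $\lambda\xi-\lambda'\xi'$ is disjoint from the images of all other blocks. The term can now be cut off to vanish on the other blocks, which proves the claim.

Let $\Lambda'$ be a rational Lipschitz constant for $K$ in each variable, and put
\[
K^+(\xi,\xi')=K(\xi,\xi')+\Lambda'\dist(\xi,\Omega)+\Lambda'\dist(\xi',\Omega).
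\]
The function $\dist(\cdot,\Omega)$ is piecewise linear with slopes $\pm1$ at $\pm\infty$, so $K^+\in\mathcal R$. The required expression is $\iint K^+\,d\mu\,d\mu$.

The kernel $K^+$ is at least the value of $K$ at nearest points of $\Omega$. Therefore the expression is at least a value of $\mathcal Q$, and it is valid if $\Pi$ has no solution.

If $\Pi$ has a solution, transport measures with $\mathcal Q<0$ to the intervals $\Omega_j$, and add an atom of the same total mass at $-1$. Scale the resulting measure $\mu$ so that $\int|\xi|\,d\mu\le1$. Give each $\xi$ in its support a letter with
\[
H=\operatorname{sgn}(\xi)\,\mu(\{\xi\}),\qquad R=|\xi|\,\mu(\{\xi\}),
\]
and put the remaining mass of $R$ on a letter with $H=0$. Then $P=R+H$ and $Q=R-H$ are probability distributions for which the expression is negative.
\end{proof}

We have not tried to minimize the number $299$. Our arguments leave open whether two samples from two distributions already give undecidability for a strictly convex $f$.

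\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:post}]
Write words with the digits $1$ and $2$ and read them in base $3$, so that distinct words have distinct values. For a sequence $l_1,\dots,l_n$, let $x$ and $y$ be the values of $\mathsf g_{l_1}\cdots\mathsf g_{l_n}$ and $\mathsf h_{l_1}\cdots\mathsf h_{l_n}$, and put
\[
v=(1,\,x,\,y,\,x^2,\,xy,\,y^2,\,\ind\{n=0\}).
\]
Appending an index $l$ changes $x$ and $y$ by affine maps with integer coefficients, so it multiplies $v$ by an integer matrix $G_l$. Let $\alpha$ be the vector of the empty sequence, and define $\zeta$ by
\[
\zeta\cdot v=(x-y)^2-1+\ind\{n=0\}.
\]
This is negative exactly when the sequence is a solution. Multiplying $G_l$, $\alpha$ and $\zeta$ by small positive rationals gives the norm bounds and preserves all signs.
\end{proof}

\end{document}
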